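\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\QMC}{\mathfrak{C}}
\newcommand{\QQ}{\mathfrak{F}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\mfid}{\underline{\mathrm{Fid}}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\reach}{\mathtt{true}\,\mathrm{U}\,\mathtt{ok}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\sER}{\mathrm{succ}\text{-}\exists\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Bit and Phase Flips with Bounded Memory Make Fidelity-based Model Checking NEXP-Hard}
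\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu, Fu, Mei and Deng decide minimum-fidelity properties of quantum Markov chains in time exponential in the dimension $d$. We prove lower bounds for chains that pass once over $q=\log_2 d$ qubits and apply only random bit and phase flips, with probabilities depending on the position and on a classical state. When such a chain is given by its probabilities, a simple polynomial-time estimate of the minimum fidelity has additive error $2^{-q/2}$. We show that error $2^{-(1/2+\epsilon)q}$ is NEXP-hard for every fixed $\epsilon>0$, and that deciding whether the fidelity vanishes is complete for the succinct existential theory of the reals. Both results hold with a constant number of classical states per qubit. Such chains can also have positive fidelity below $2^{-2^{\Omega(d)}}$. Without the bound on classical states, the exponential time hypothesis excludes time $2^{o(d)}$, which matches the known algorithm. All four results come from an encoding of $2^m$ bounded quadratic equations into a set of Pauli errors on $m+O(1)$ qubits.
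\end{abstract}

\begin{keyword}
Model Checking \sep Quantum Markov Chain \sep Pauli Channel \sep Existential Theory of the Reals
\end{keyword}
\end{frontmatter}

\section{Introduction}

Probabilistic model checking owes much of its reach to polynomial-time algorithms. Two lines of work have kept this efficiency for quantum systems. Gay \textit{et al.}~\cite{GNP08} allow only Clifford operations and stabilizer states. Feng \textit{et al.}~\cite{FYY13} allow arbitrary super-operators on the transitions of a quantum Markov chain (QMC), but their logic observes only traces. To observe how well the quantum state itself is preserved, Xu \textit{et al.}~\cite{XFMD21} proposed a computation tree logic based on the minimum fidelity over all initial states. They decide it by quantifier elimination. For rational data in dimension $d$, the cost is $2^{O(d)}$ times a polynomial, which is doubly exponential in the number of qubits. They give no lower bound.

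Some hardness is known for richer kinds of operations. Johnston and Kribs~\cite{JK11} asked whether the minimum fidelity is hard to compute. Johnston~\cite[Thm.~5.4.4]{Joh12} proved it NP-hard for explicitly given, self-dual, entanglement-breaking channels; this is the closest earlier result. For general quantum circuits, unentangled proofs with exponentially small gap capture NEXP~\cite{Per12}. Kamminga and Rudolph~\cite{KR24} showed the same for a pure state subject to exponentially many precise checks, and gave a PSPACE bound for polynomially many checks.

These results leave room for a much faster method on Pauli noise, that is, random bit and phase flips, possibly correlated through a small classical memory (see e.g.~\cite{MP02}). There are good reasons to expect one. For such noise, the average fidelity, the minimum fidelity with a reference system, and the fidelity of a given pure product state take time polynomial in the number of qubits. Moreover, whether the minimum fidelity vanishes depends only on the \emph{set} of errors that can occur, so a reduction has no coefficients or gates in which to store an instance.

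In this paper, we show that Pauli noise is nevertheless hard. We study \emph{flip chains}, which visit $q$ qubits once each and apply a random Pauli operator to the current qubit. The \emph{width} is the largest number of classical states at one position, and $d=2^q$. Our main tool encodes $2^m$ bounded quadratic equations into a flip chain on $m+O(1)$ qubits. Its central idea is that one error holds two addresses: the bit flips select an entry of one array, while the phase flips select a Fourier coefficient of another. Hence a set of errors can wire variables together in any pattern.

The contributions concern a single reachability formula. In the first two, the input is the list of transition probabilities.
\begin{enumerate}
\item For flip chains of a fixed width, deciding whether the minimum fidelity is zero is complete for the succinct existential theory of the reals. If the width is unrestricted and all matrices are written out, it is $\ER$-complete (Theorem~\ref{thm:exact}).
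\item Additive error $2^{-q/2}$ is attainable in polynomial time, whereas error $2^{-(1/2+\epsilon)q}$ is NEXP-hard at a fixed width, for every fixed $\epsilon>0$ (Theorem~\ref{thm:gap}). So the exponent $1/2$ is optimal for polynomial time, unconditionally.
\item Under the exponential time hypothesis (ETH), the factor $2^{O(d)}$ of~\cite{XFMD21} cannot be lowered to $2^{o(d)}$, even for flip chains, here of unrestricted width (Theorem~\ref{thm:eth}).
\item There are flip chains of a fixed width whose minimum fidelity is positive but at most $2^{-2^{\Omega(d)}}$. Its minimal polynomial occupies $2^{\Omega(d)}$ bits (Theorem~\ref{thm:tiny}).
\end{enumerate}
The constants, including the fixed width, are large, and we have not optimized them.

\paragraph{Organization of the paper}
Section~\ref{S2} collects notation and cited results. Sections~\ref{S3} and~\ref{S4} define flip chains and quadratic systems. Section~\ref{S5} simulates the latter by the former, and Section~\ref{S6} derives the lower bounds. Section~\ref{S7} concludes.

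\section{Preliminaries}\label{S2}

Let $G_m=\mathbb{F}_2^m$. We view a vector on $m$ qubits as a function $f:G_m\to\mathbb{C}$. Its Fourier transform $\hat f(b)=\sum_x(-1)^{b\cdot x}f(x)$ satisfies
\begin{equation}\label{eq:fourier}
\hat{\hat f}=2^mf,\qquad \max|f|\le\max|\hat f|\le 2^m\max|f|.
\end{equation}
An \emph{error} is a pair $(a,b)\in G_m\times G_m$, also read as the word $(a_1,b_1)\cdots(a_m,b_m)$ over four letters. It acts by the real matrix $\W_{a,b}=\bigotimes_j\mathbf{X}^{a_j}\mathbf{Z}^{b_j}$, where $\mathbf{X}$ is the bit flip and $\mathbf{Z}$ the phase flip. Put
\[
[f,g](a,b):=\bra{f}\W_{a,b}\ket{g}=\sum_x(-1)^{b\cdot x}\,\overline{f(x+a)}\,g(x).
\]
We use four elementary properties.
\begin{itemize}
\item[(P1)] For fixed $a$, the function $b\mapsto[f,g](a,b)$ is the transform of $x\mapsto\overline{f(x+a)}g(x)$. So a bound on the former also bounds the latter, by~\eqref{eq:fourier}.
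\item[(P2)] $[g,f](a,b)=(-1)^{a\cdot b}\,\overline{[f,g](a,b)}$. The $\W_{a,b}$ form an orthogonal basis of the matrices. They are antisymmetric if $a\cdot b=1$ and symmetric otherwise.
\item[(P3)] Applying one Pauli operator to both $f$ and $g$ changes $[f,g](a,b)$ at most by a sign. Applying the Hadamard transform to both exchanges $a$ and $b$, up to a sign.
\item[(P4)] For $\psi$ on $G_r\times G_m$, call $\psi_s=\psi(s,\cdot)$ its \emph{track} $s$. Then
\[
[\psi,\psi]\bigl((t,a),(\omega,b)\bigr)=\sum_{s\in G_r}(-1)^{\omega\cdot s}\,[\psi_{s+t},\psi_s](a,b).
\]
\end{itemize}

The minimum fidelity of a super-operator $\EEE$ is attained on pure states~\cite{XFMD21}, so $\mfid(\EEE)^2=\min_{\|\psi\|=1}\bra{\psi}\EEE(\ket{\psi}\bra{\psi})\ket{\psi}$. A \emph{Pauli channel} applies $\W_{a,b}$ with probability $p(a,b)$. For it,
\begin{equation}\label{eq:fid}
\mfid(\EEE)^2=\min_{\|\psi\|=1}\sum_{a,b}p(a,b)\,\bigl|[\psi,\psi](a,b)\bigr|^2 .
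\end{equation}

The class $\ER$ consists of the problems reducible in polynomial time to the existential theory of the reals. The class $\sER$ is defined likewise from sentences described by Boolean circuits, and $\mathrm{NEXP}\subseteq\sER\subseteq\mathrm{EXPSPACE}$~\cite{ZBL23}. Recall that $\mathrm{NP}\ne\mathrm{NEXP}$. We rely on the following results.
\begin{itemize}
\item[(C1)] Solvability in $[-\frac18,\frac18]$ of a list of equations of the forms $x_i=\frac18$, $x_i+x_j=x_l$ and $x_ix_j=x_l$ is $\ER$-complete~\cite{AAM18}. It is $\sER$-complete when seven circuits, one for each position in these forms, map the number of an equation to the index of a variable~\cite[Lemmas~6.3 and~6.4]{ZBL23}.
\item[(C2)] $\sER$ equals nondeterministic exponential time on the real RAM~\cite[Lemma~2]{BDLZ24}.
\item[(C3)] 3-SAT is NEXP-complete when a circuit maps $i$ to the $i$th clause~\cite{Pap94}.
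\item[(C4)] Under ETH, 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$~\cite{IPZ01}.
\end{itemize}

\section{Flip Chains}\label{S3}

A QMC $(S,Q,L)$ has a finite set $S$ of classical states, a labelling $L$, and completely positive maps $Q(s,t)$ such that each $\sum_tQ(s,t)$ preserves the trace. Fix a start state $s_0$. The super-operator $\Delta(\reach)$ is the sum of the composed transition maps over all finite paths from $s_0$ that end at their first visit to a state labelled $\mathtt{ok}$. In~\cite{XFMD21}, $s_0\models\QQ_{\le\tau}[\reach]$ means $\mfid(\Delta(\reach))\le\tau$.

\begin{definition}
A \emph{flip chain} $\QMC$ on $q$ qubits is a QMC with $S=S_0\uplus\dots\uplus S_q$, in which
\begin{itemize}
\item $S_0=\{s_0\}$, and $S_q$ consists of the only state labelled $\mathtt{ok}$, which has an identity self-loop;
\item every other transition leads from some $S_{j-1}$ to $S_j$, and is a combination, with nonnegative rational weights, of the conjugations by $\mathbf{I},\mathbf{X},\mathbf{Z},\mathbf{XZ}$ on qubit $j$.
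\end{itemize}
Its \emph{width} is $\max_j|S_j|$. We write $F(\QMC):=\mfid(\Delta(\reach))$.
\end{definition}

Thus $\Delta(\reach)$ is a Pauli channel. The \emph{local description} of $\QMC$ lists the weights. The \emph{matrix description} also writes out each $Q(s,t)$ as a $d^2\times d^2$ matrix, as the algorithm of~\cite{XFMD21} does.

\begin{example}\label{ex:one}
Choose one of two qubits uniformly, and apply one of $\mathbf{X},\mathbf{Z},\mathbf{XZ}$ to it uniformly. This is a flip chain of width two: the middle layer records whether the error has occurred. Every pure product state has fidelity $1/\sqrt3$. A Bell state is sent to an orthogonal state by all six errors, so $F=0$.
\end{example}

The next lemma records what is easy. It follows from standard facts.

\begin{lemma}\label{lem:easy}
Let $p_0=p(0,0)$ be the probability that $\QMC$ applies no flip. Then
\[
\sqrt{p_0}\le F(\QMC)\le\sqrt{p_0}+2^{-q/2}.
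\]
From the local description, one can compute in polynomial time
\begin{enumerate}
\item $F(\QMC)$ within additive error $2^{-q/2}$,
\item the squared minimum fidelity when $q$ noiseless reference qubits are added, and
\item the squared fidelity of a given pure product state whose factors have Gaussian rational density matrices.
\end{enumerate}
\end{lemma}
\begin{proof}
The term $(0,0)$ of~\eqref{eq:fid} gives the lower bound. The Haar average of the sum in~\eqref{eq:fid} is $(dp_0+1)/(d+1)\le p_0+1/d$~\cite{Nie02}, which gives the upper bound. The number $p_0$ is the product of the $q$ transition matrices formed from the weights of $\mathbf{I}$; this proves the first item. With reference qubits, a maximally entangled state cancels all other terms, so the second quantity is $p_0$. For the third, multiply the weight of each operator $\mathbf{P}$ on qubit $j$ by $|\bra{\psi_j}\mathbf{P}\ket{\psi_j}|^2$ and multiply the resulting transition matrices. \qed
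\end{proof}

The \emph{defect} of a nonempty set $E$ of errors is
\[
\df(E):=\min_{\|\psi\|=1}\ \max_{(a,b)\in E}\bigl|[\psi,\psi](a,b)\bigr|.
\]
We describe such sets by layered nondeterministic automata with one initial and one final state. The \emph{width} is again the size of the largest layer. Widths at most add under union, and do not change when a fixed word is prefixed.

\begin{lemma}\label{lem:chain}
An automaton for a nonempty set $E$ of errors on $q$ qubits, with out-degree at most $D$, yields in polynomial time a flip chain $\QMC$ of no larger width such that $D^{-q/2}\df(E)\le F(\QMC)\le\df(E)$.
\end{lemma}
\begin{proof}
Delete the states that lie on no accepting run, and give equal weights to the edges leaving each state. Then $p$ vanishes outside $E$ and is at least $D^{-q}$ on $E$. Apply~\eqref{eq:fid}. \qed
\end{proof}

\section{Quadratic Systems}\label{S4}

All our reductions start from the following kind of problem.

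\begin{definition}
A \emph{shape} is a finite set of integer polynomials of degree at most two in $Y_1,\dots,Y_k$. A \emph{quadratic system} $\B$ of this shape and of \emph{order} $m\ge1$ is a list of maps $\beta_1,\dots,\beta_k:G_m\to G_m$. Its \emph{defect} is
\[
\df(\B):=\min_{y:G_m\to[-1,1]}\ \max_{R,\,x}\ \bigl|R\bigl(y(\beta_1(x)),\dots,y(\beta_k(x))\bigr)\bigr|,
\]
where $R$ ranges over the shape and $x$ over $G_m$. The system has \emph{width} $w$ if each graph $\{(x,\beta_j(x)):x\in G_m\}$, read as a set of errors, is given by an automaton of width at most $w$.
\end{definition}

\begin{example}[Real equations]\label{ex:real}
Substituting $y=8x$ in (C1) gives the shape
\[
\{Y_1-1,\quad Y_2+Y_3-Y_4,\quad Y_5Y_6-8Y_7\}.
\]
We pad all indices to a common length $m$ and repeat equations as needed. A missing form is supplied by an equation in fresh variables. The defect is zero exactly when the equations are solvable.
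\end{example}

\begin{example}[Satisfiability]\label{ex:sat}
We use the usual reduction from 3-SAT to not-all-equal constraints. Take an unknown for each literal, two unknowns $t,\bar t$ for each clause, and one more unknown $\bot$. A clause $l_1\vee l_2\vee l_3$ contributes the six triples
\[
(l_1,l_2,t),\quad(\bar t,l_3,\bot),\quad(t,\bar t,\bar t),\quad(l_i,\bar l_i,\bar l_i)\quad(i=1,2,3).
\]
Read the sign of $\bot$ as false. Then the formula is satisfiable exactly when the unknowns can be given signs with no constant triple. Let $\beta_1(x),\beta_2(x),\beta_3(x)$ be the entries of triple number $x$, repeating triples as needed, and take the shape
\[
\{Y_1^2-1,\quad Y_2^2-1,\quad Y_3^2-1,\quad (Y_1+Y_2+Y_3)^2-1\}.
\]
A satisfiable formula has defect $0$. An unsatisfiable one has defect at least $\frac12$, since three numbers of one sign with squares above $\frac12$ have a sum whose square exceeds $\frac92$. For $n$ explicit clauses, we can take $2^m=O(n)$. If the formula is given by a circuit, so are the $\beta_j$.
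\end{example}

\begin{example}[Repeated squaring]\label{ex:square}
Identify $G_m$ with $\{0,\dots,N-1\}$, where $N=2^m$. Take the shape $\{2Y_1-1,\,Y_2,\,Y_4-Y_3^2\}$ and the maps
\[
\beta_1(x)=0,\quad\beta_2(x)=N-1,\quad\beta_3(x)=x,\quad\beta_4(x)=\min(x+1,N-1).
\]
The width is bounded, because an automaton can check an increment by tracking the carry. A solution would satisfy both $y(x)=2^{-2^x}$ and $y(N-1)=0$, so there is none. Evaluating at $y(x)=2^{-2^x}$ gives $0<\df(\B)\le2^{-2^{N-1}}$.
\end{example}

Circuits can be traded for bounded width by indexing the unknowns with machine configurations. This is a familiar device for graphs represented by decision diagrams~\cite{FKVV99}.

\begin{lemma}\label{lem:width}
Fix a shape. From a system $\B$ whose maps are given by circuits, one can compute in polynomial time a system $\B'$, of some order $m'$, such that $\df(\B')\le\df(\B)\le O(m')\,\df(\B')$. The shape of $\B'$ and a bound on its width depend only on the shape of $\B$.
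\end{lemma}
\begin{proof}
Let $\xi$ describe the circuits. Fix a deterministic one-tape machine with $k$ start states that evaluates circuits as follows. Started in state $j$ on $x\#\xi$, it reaches $H(\beta_j(x))$, where $H(x')$ is the halting configuration with tape $x'\#\xi$ and the head on the first cell. It uses at most $T$ steps and $T$ cells, with $T$ polynomial in $m+|\xi|$.

Encode each cell, together with the machine state if the head is there, by a block of $L=O(1)$ bits. Put $m'=LT$, and define maps on $G_{m'}$:
\begin{itemize}
\item $\mathrm{next}$ computes each block from the same block and its neighbours, by a rule that performs one machine step on valid configurations and fixes halting ones;
\item $\mathrm{init}_j(\chi)$ is the start configuration in state $j$ on $x\#\xi$, where $x$ consists of the first bits of the first $m$ blocks of $\chi$.
\end{itemize}
For each of these maps, an output block is determined by its position and at most three neighbouring input blocks. An automaton for the graph therefore remembers only $O(1)$ blocks; the word $\xi$ is built into its transitions. Let $\B'$ consist of the equations
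\[
R\bigl(y'(\mathrm{init}_1(\chi)),\dots,y'(\mathrm{init}_k(\chi))\bigr)=0,\qquad y'(\mathrm{next}(\chi))-y'(\chi)=0 .
\]

Given $y$, put $y'(\chi)=y(x)$ if the orbit of $\chi$ under $\mathrm{next}$ contains $H(x)$, and $y'(\chi)=0$ if it contains no such configuration. Since the $H(x)$ are distinct fixed points, $y'$ is well defined and invariant under $\mathrm{next}$. Hence $\df(\B')\le\df(\B)$.

Conversely, suppose $y'$ violates each equation by at most $\varepsilon$, and put $y(x)=y'(H(x))$. Every $x$ is read from some $\chi$, and then $|y'(\mathrm{init}_j(\chi))-y(\beta_j(x))|\le T\varepsilon$. The polynomials of the shape are Lipschitz on $[-1,1]^k$, so $\df(\B)\le O(T)\varepsilon$. \qed
\end{proof}

\section{Simulating Quadratic Systems by Flips}\label{S5}

Fix a shape and a system $\B$ of order $m$. We turn $\B$ into a set of errors in four steps:
\begin{enumerate}
\item expressing $\B$ through a constant number of arrays,
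\item storing the arrays in real unit vectors,
\item forcing complex vectors to be real, and
\item packing all vectors into one state.
\end{enumerate}

Constants in this section depend only on the shape. We write $\alpha\asymp\alpha'$ if each of the two quantities is at most $2^{O(m)}$ times the other. In particular, they vanish together.

In the converse part of each proof below, we are given an assignment that violates every constraint by at most $\varepsilon$. There, $\approx$ means equality up to $2^{O(m)}\varepsilon$. All dimensions are $2^{O(m)}$, so this can be read entrywise or in Euclidean norm. All defects are $O(1)$, so we may assume $\varepsilon\le2^{-Cm}$ for any fixed large $C$; otherwise the desired bound is trivial.

\subsection{Addressing the variables}

Let $\beta_0$ be the identity. We introduce real functions on $G_m$, called \emph{arrays}: $u,e,h,g_0,\dots,g_k$, and a slack array $z_f$ for each $f\in\{h,g_0,\dots,g_k\}$. For $R$ in the shape, obtain $\tilde R$ by replacing the monomials $Y_iY_j$, $Y_j$ and $1$ with $[g_i,g_j]$, $[g_j,u]$ and $[u,u]$, respectively. The conditions are:
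\begin{itemize}
\item[(A1)] $\hat u(b)=0$ for $b\ne0$, \ $e(x)=0$ for $x\ne0$, \ and $e(0)-u(0)=0$;
\item[(A2)] $([g_j,e]-[u,h])(a,b)=0$ whenever $b=\beta_j(a)$, for $0\le j\le k$;
\item[(A3)] $([f,f]+[z_f,z_f]-[u,u])(0,b)=0$ for all $b$ and all $f\in\{h,g_0,\dots,g_k\}$;
\item[(A4)] $\tilde R(0,b)=0$ for all $b$ and all $R$.
\end{itemize}
The \emph{array defect} is the minimum of the largest violation, over all choices of arrays in which the largest entry overall has modulus $1$.

\begin{lemma}\label{lem:array}
The array defect is $\asymp\df(\B)$.
\end{lemma}
\begin{proof}
If $u$ is the constant $1$ and $e$ is the indicator of $0$, then
\begin{equation}\label{eq:lookup}
([g_j,e]-[u,h])(a,b)=g_j(a)-\hat h(b).
\end{equation}
Given an optimal $y$, take these $u$ and $e$, together with $h=2^{-m}\hat y$, $g_j=y\circ\beta_j$ and $z_f=\sqrt{1-f^2}$. All entries lie in $[-1,1]$, and $\hat h=y$. Conditions (A1)--(A3) hold exactly. By (P1) and~\eqref{eq:fourier}, (A4) is violated by at most $2^m\df(\B)$.

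Conversely, put $\lambda=u(0)$. By (A1), $u\approx\lambda$ everywhere, $e(0)\approx\lambda$, and $e\approx0$ elsewhere. By (A3) and (P1), $f^2+z_f^2\approx\lambda^2$ pointwise. So the square of every entry of every array is at most $\lambda^2+2^{O(m)}\varepsilon$. Some entry has modulus $1$ and $|\lambda|\le1$, whence $|\lambda|\approx1$. Negating all arrays if necessary, we have $\lambda\approx1$.

Now (A2) and~\eqref{eq:lookup} give $g_j\approx\hat h\circ\beta_j$. The case $j=0$ reads $g_0\approx\hat h$, so $g_j\approx g_0\circ\beta_j$ for all $j$. Finally, (A4) and (P1) give $R(g_1,\dots,g_k)\approx0$ pointwise. Thus $y=g_0$ shows $\df(\B)\approx0$. \qed
\end{proof}

\subsection{Storing the arrays in real vectors}

A \emph{Pauli system} has unknown unit vectors $v_1,\dots,v_K$ on a common number of qubits, and constraints of the form $[v_i,v_j](a,b)=0$. Its defect is again the minimum of the largest violation. It is a \emph{real} system if the vectors range over real vectors. It is a \emph{cross} system if they range over complex vectors and every constraint has $i\ne j$. Unlike (A1)--(A4), such a constraint is a single bracket, with no sums and no linear terms.

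\begin{lemma}\label{lem:real}
There is a real system with $O(1)$ vectors on $M=m+O(1)$ qubits whose defect is $\asymp$ the array defect.
\end{lemma}
\begin{proof}
By repeating terms, we can write (A2)--(A4) as $O(1)$ families, indexed by $\nu$, of the form
\begin{equation}\label{eq:family}
\sum_{i\in I_\nu}\mu_i\,[f_i,f_i'](a,b)=0\qquad\text{for }(a,b)\in A_\nu .
\end{equation}
Here the $I_\nu$ are disjoint sets of constant size, $\mu_i=\pm1$, and $f_i,f_i'$ are names of arrays.

Let $G_r$ have one basis vector $o_i$ for each term and one basis vector $c_\nu$ for each family, and put $M=r+m$. The main unknown is a vector $\varphi$ on $G_r\times G_m$. For $i\in I_\nu$, we assign the array $f_i'$ to track $o_i$ and the array $f_i$ to track $o_i+c_\nu$. Every array is assigned to some track. The other tracks are \emph{unused}.

The remaining unknowns are \emph{probes} $\delta$, $\sigma$, $\theta$ and $\eta_s$ for $s\in G_r\setminus\{0\}$. With $\alpha,\gamma\in G_M$, their constraints are
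\begin{align*}
&[\delta,\delta](\alpha,\gamma)=0\quad(\alpha\ne0),
&&[\sigma,\sigma](\alpha,\gamma)=0\quad(\gamma\ne0),\\
&[\theta,\delta](\alpha,0)=0\quad(\alpha\notin\{0\}\times G_m),
&&[\sigma,\theta](0,(0,b))=0\quad(b\ne0),\\
&[\eta_s,\delta](\alpha,0)=0\quad(\alpha\notin\{(0,0),(s,0)\}),
&&[\sigma,\eta_s](0,0)=0 .
\end{align*}
They hold for the \emph{intended} probes
\[
\delta=\ket{0,0},\quad\sigma=\ket{+}^{\otimes M},\quad\theta=\ket{0}\otimes\ket{+}^{\otimes m},\quad\eta_s=\tfrac{1}{\sqrt2}\bigl(\ket{0,0}-\ket{s,0}\bigr),
\]
where $\ket{+}$ is the uniform superposition on one qubit. For these probes and $s\ne s'$,
\begin{align*}
[\varphi,\delta]((s,x),0)&=\varphi_s(x),\\
[\varphi,\eta_{s+s'}]((s,x),0)&=\tfrac1{\sqrt2}\bigl(\varphi_s(x)-\varphi_{s'}(x)\bigr),\\
[\varphi,\theta]((s,0),(0,b))&=2^{-m/2}\,\widehat{\varphi_s}(b).
\end{align*}
With constraints of these three kinds, we require that unused tracks vanish, that tracks assigned the same array agree, and that (A1) holds.

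Lastly, for each $\nu$ and each $(a,b)\in A_\nu$, we require
\begin{equation}\label{eq:quad}
[\varphi,\varphi]\bigl((c_\nu,a),(\omega,b)\bigr)=0\quad\text{for all $\omega$ with }(-1)^{\omega\cdot o_i}=\mu_i\ (i\in I_\nu).
\end{equation}
The only pairs of used tracks that differ by $c_\nu$ are $\{o_i,o_i+c_\nu\}$ with $i\in I_\nu$. Suppose $\varphi$ carries the arrays as assigned and vanishes on unused tracks. By (P4) and (P2), the left side of~\eqref{eq:quad} is then
\begin{equation}\label{eq:twice}
\bigl(1+(-1)^{\omega\cdot c_\nu+a\cdot b}\bigr)\sum_{i\in I_\nu}\mu_i\,[f_i,f_i'](a,b).
\end{equation}
Both values of $\omega\cdot c_\nu$ occur in~\eqref{eq:quad}, so the first factor is $2$ for some $\omega$.

Given optimal arrays, take the intended probes, fill the tracks of $\varphi$, and normalize. The norm before normalizing is at least $1$. So the defect of the real system is at most twice the array defect.

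Conversely, (P1) gives $|\delta(\alpha)\delta(\alpha')|\le\varepsilon$ for $\alpha\ne\alpha'$. The largest entry of $\delta$, say at $\alpha_0$, has modulus at least $2^{-M/2}$. Hence $\delta\approx\pm\ket{\alpha_0}$. By (P3), the same argument gives $\sigma\approx\pm\W_{0,\gamma_0}\ket{+}^{\otimes M}$ for some $\gamma_0$. Apply $\W_{\alpha_0,\gamma_0}$ to all unknowns. They stay real, the violations are unchanged, and now $\delta$ and $\sigma$ are $\approx$ their intended values, up to sign.

It follows that $\theta\approx0$ outside track $0$ and $\widehat{\theta_0}(b)\approx0$ for $b\ne0$. Likewise, $\eta_s\approx0$ outside its two prescribed points, and its entries have sum $\approx0$. Being unit vectors, $\theta$ and $\eta_s$ are therefore $\approx$ their intended values, up to sign.

Read each array from one of its tracks in $\varphi$. The constraints between $\varphi$ and the probes show that (A1) holds up to $\approx$. They also show that $\varphi$ is $\approx$ the vector carrying exactly these arrays. By~\eqref{eq:twice}, all of~\eqref{eq:family} holds up to $\approx$. Some entry of $\varphi$ has modulus at least $2^{-M/2}$, so some entry of an array has at least half this modulus. Rescaling the largest entry to modulus $1$ thus costs a factor $2^{O(m)}$. \qed
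\end{proof}

\subsection{Forcing complex vectors to be real}

\begin{lemma}\label{lem:cross}
For a real system with $K$ vectors on $M=m+O(1)$ qubits, there is a cross system with $3K$ vectors on $M$ qubits such that the two defects are related by $\asymp$.
\end{lemma}
\begin{proof}
Replace each $v_i$ by three complex vectors $v_i^1,v_i^2,v_i^3$. For any two distinct members $f,g$ of such a triple, require $[f,g](a,b)=0$ whenever $a\cdot b=1$. Impose each old constraint on $[v_i,v_j]$ on $[v_i^1,v_j^2]$ instead. By (P2), three copies of a real vector satisfy the new constraints. So the defect does not increase.

Conversely, write $f\sim g$ if $f\approx\zeta g$ for some $\zeta$ of modulus $1$. Let $f,g$ be distinct members of a triple. Since $[f,g](a,b)=\tr(\W_{a,b}\,gf^\dagger)$, property (P2) shows that the antisymmetric part of $gf^\dagger$ is $\approx0$. That is, $gf^\dagger\approx\bar fg^{\mathsf T}$. Applying both sides to $f$ gives $g\approx(g^{\mathsf T}f)\bar f$. As $f$ and $g$ are unit vectors, $g\sim\bar f$.

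Going around a triple, we obtain $\overline{v^1}\sim v^3\sim\overline{v^2}\sim v^1$. Choose a phase $\zeta$ with $\overline{v^1}\approx\zeta^2v^1$. Then $\zeta v^1$ is $\approx$ its own conjugate, and hence $\approx$ a real unit vector $v$. Thus $v^1\sim v^2\sim v$. Phases do not affect violations, so these real vectors satisfy the old constraints up to $\approx$. \qed
\end{proof}

\subsection{Packing the vectors into one state}

We now place the vectors on tracks whose labels are determined, up to translation, by their pairwise differences. Rigid labels of this kind were used by Godsil and Rooney~\cite{GR17} for cliques in Cayley graphs. Here, phase flips additionally force every label to be occupied.

\begin{lemma}\label{lem:pack}
For a cross system with $O(1)$ vectors on $M=m+O(1)$ qubits, there is a nonempty set $E$ of errors on $M+O(1)$ qubits such that $\df(E)$ is $\asymp$ the defect of the system.
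\end{lemma}
\begin{proof}
Add unconstrained vectors until their number is $K=2^\ell\ge8$, and index them by $i\in G_\ell$. Let $\mathbf{e}_i$ ($i\in G_\ell$) be the standard basis of $G_K$. Put
\[
s_i=(i,\mathbf{e}_i)\in G_\ell\times G_K,\qquad D=\{s_i+s_j:i,j\in G_\ell\}.
\]
The states will live on $(G_\ell\times G_K)\times G_M$. Let $E$ consist of the errors $((t,a),(\omega,b))$ of three kinds:
\begin{itemize}
\item[(E1)] $t\notin D$, with $a,\omega,b$ arbitrary;
\item[(E2)] $t=0$, $a=b=0$, and $\omega=(\omega',0)$ with $\omega'\in G_\ell\setminus\{0\}$;
\item[(E3)] $t=s_i+s_j$, where $[v_i,v_j](a,b)=0$ is a constraint, with $\omega$ arbitrary.
\end{itemize}
Given the $v_i$, take $\psi=K^{-1/2}\sum_i\ket{s_i}\otimes v_i$. By (P4), $[\psi,\psi]$ vanishes on (E1) and (E2). On (E3), its modulus is at most $\frac2K|[v_i,v_j](a,b)|$, by (P2). So the defect does not increase.

Conversely, let $\psi$ be a unit vector with violations at most $\varepsilon$. By (E2) and Fourier inversion, $\sum_z\|\psi_{(i,z)}\|^2\approx1/K$ for every $i$. So we can choose $z_i\in G_K$ with
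\[
\|\psi_{(i,z_i)}\|^2\ge\kappa:=2^{-K}/(2K).
\]
Each chosen track has an entry of squared modulus at least $\kappa2^{-M}$. By (E1) and (P1), the product of two entries has modulus at most $\varepsilon$ if their track labels differ by an element outside $D$. Since $\varepsilon<\kappa2^{-M}$, we get $(i+j,\,z_i+z_j)\in D$ for all $i,j$. In particular, $z_i+z_j$ has Hamming weight two for $i\ne j$.

View the vectors $z_i+z_0$ ($i\ne0$) as two-element subsets of $G_\ell$. Any two of them share exactly one element. Pairwise intersecting edges form a star or a triangle, and there are at least seven edges here. So they have a common element $j_0$. Now $(i,z_i+z_0)\in D$ forces $(i,z_i+z_0)=s_{i+j_0}+s_{j_0}$. Therefore the chosen labels are exactly $o+s_i$ ($i\in G_\ell$), where $o=(0,z_0)+s_{j_0}$.

Let $v_i$ be the track $\psi_{o+s_i}$, normalized. Fix a constraint and the corresponding errors (E3). By (P4), their brackets, as a function of $\omega$, are the transform of $s\mapsto[\psi_{s+t},\psi_s](a,b)$. Apply~\eqref{eq:fourier} and take $s=o+s_j$. This gives $|[v_i,v_j](a,b)|\le\varepsilon/\kappa$. \qed
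\end{proof}

\begin{theorem}[Simulation]\label{thm:sim}
Fix a shape. From a system $\B$ of order $m$, one can construct a flip chain $\QMC$ on $m+O(1)$ qubits with
\[
2^{-O(m)}\,\df(\B)\le F(\QMC)\le2^{O(m)}\,\df(\B),
\]
in either of the following ways.
\begin{enumerate}
\item If the maps are given by tables, the matrix description of $\QMC$ is obtained in time $2^{O(m)}$.
\item If $\B$ has a fixed width $w$, the local description is obtained in time polynomial in $m$, and $\QMC$ has width $O(1)$. Here the constants also depend on $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:array}--\ref{lem:pack} give a set $E$ of errors on $m+c$ qubits, with $c$ constant and $\df(E)\asymp\df(\B)$. Fix the letters on the first $c$ qubits. By inspection of the constraints, the words $(a,b)$ on the last $m$ qubits that complete them to an element of $E$ form a union of $O(1)$ sets. Each of these sets is either the graph of some $\beta_j$, or is defined by a Boolean combination of $a=0$, $b=0$ and $a\cdot b=0$. This description depends only on the shape.

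In the first case, list $E$ and take its prefix tree with the leaves merged. This automaton has out-degree at most $4$. In the second case, each Boolean combination has an automaton of width at most $8$. Taking unions gives an automaton for $E$ of width $O(w)$, and hence of out-degree $O(w)$. In both cases, Lemma~\ref{lem:chain} completes the proof. \qed
\end{proof}

\section{Lower Bounds}\label{S6}

The constructions below use only three starting shapes. So a single absolute constant $w_0$ bounds the width of all the bounded-width chains that they produce.

\subsection{Deciding the fidelity threshold}

\begin{theorem}[Completeness]\label{thm:exact}
Fix a rational $\tau\in[0,1)$. Deciding $s_0\models\QQ_{\le\tau}[\reach]$ is
\begin{enumerate}
\item $\sER$-complete for flip chains of width at most $w_0$ in the local description, and
\item $\ER$-complete for flip chains of unrestricted width in the matrix description.
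\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:fid}, the question is an existential sentence in $2d$ real variables, as in~\cite{XFMD21}. This gives membership in $\ER$ for the matrix description. For the local description, a real RAM guesses $\psi$ and evaluates the $4^q$ terms in exponential time, so (C2) applies.

For hardness with $\tau=0$, start from (C1) and Example~\ref{ex:real}. In the explicit case, apply Theorem~\ref{thm:sim}(1). In the succinct case, apply Lemma~\ref{lem:width} and Theorem~\ref{thm:sim}(2). In either case, $F(\QMC)=0$ exactly when the equations are solvable.

For general $\tau$, follow a new path without flips with probability $\tau^2$, and run $\QMC$ otherwise. The width grows by one, and the squared fidelity becomes $\tau^2+(1-\tau^2)F(\QMC)^2$. \qed
\end{proof}

\begin{theorem}[Optimal exponent]\label{thm:eth}
Assume ETH. No algorithm decides $F(\QMC)=0$ for flip chains of unrestricted width in time $2^{o(d)}$ times a polynomial in the size of the matrix description.
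\end{theorem}
\begin{proof}
Apply Example~\ref{ex:sat} and Theorem~\ref{thm:sim}(1) to a formula with $n$ clauses. In polynomial time, we obtain a chain with $d=2^{m+O(1)}=O(n)$, whose fidelity is zero exactly when the formula is satisfiable. Now use (C4). \qed
\end{proof}

\subsection{Approximating the fidelity}

The simulation leaves a gap of $2^{-Cq}$ for a large constant $C$. Padding with fully depolarized qubits moves this gap close to the bound of Lemma~\ref{lem:easy}.

\begin{lemma}\label{lem:pad}
Extend a flip chain $\QMC$ on $q_0$ qubits to a chain $\QMC'$ on $q\ge q_0$ qubits by applying an independent uniform Pauli operator to each new qubit. The width is unchanged, and $2^{-q/2}F(\QMC)\le F(\QMC')\le F(\QMC)$.
\end{lemma}
\begin{proof}
Each new layer has one state. Let $\EEE$ be the channel of $\QMC$, and let $\rho$ be the reduced state of a pure input on the first $q_0$ qubits. The output of $\QMC'$ is $\EEE(\rho)\otimes\mathbf{I}/2^{q-q_0}$, so the squared fidelity is $2^{q_0-q}\,\tr(\rho\,\EEE(\rho))$. Taking $\rho$ to be an optimal pure state for $\EEE$ gives the upper bound. For the lower bound, diagonalize $\rho$, with eigenvalues $\lambda_i$, and drop the nonnegative cross terms:
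\[
\tr(\rho\,\EEE(\rho))\ge\sum_i\lambda_i^2\,F(\QMC)^2\ge2^{-q_0}F(\QMC)^2 .
\]
Hence $F(\QMC')^2\ge2^{-q}F(\QMC)^2$. \qed
\end{proof}

\begin{theorem}[Precision threshold]\label{thm:gap}
Fix $\epsilon\in(0,1)$. For flip chains of width at most $w_0$ in the local description, the promise problem of distinguishing
\[
F(\QMC)=0\qquad\text{from}\qquad F(\QMC)\ge2^{-q/2-q^{\epsilon}}
\]
is NEXP-complete. In particular, approximating $F(\QMC)$ within additive error $2^{-(1/2+\epsilon)q}$ is NEXP-hard, and is impossible in polynomial time.
\end{theorem}
\begin{proof}
The square root of the sum in~\eqref{eq:fid} is $2$-Lipschitz in the unit vector $\psi$. So it suffices to guess $\psi$ with $O(q)$ bits per entry and evaluate the normalized sum. This puts the problem in NEXP.

For hardness, start from (C3). Apply Example~\ref{ex:sat}, Lemma~\ref{lem:width} and Theorem~\ref{thm:sim}(2). We obtain a bounded-width chain on polynomially many qubits $q_0$. Its fidelity is $0$ if the formula is satisfiable, and at least $2^{-Cq_0}$ otherwise, for a constant integer $C\ge1$. Lemma~\ref{lem:pad} with $q=(Cq_0)^{\lceil1/\epsilon\rceil}$ gives the stated gap.

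For large $q$, the error $2^{-(1/2+\epsilon)q}$ is less than half of this gap. The last claim follows from $\mathrm{P}\ne\mathrm{NEXP}$. \qed
\end{proof}

\begin{remark}
Since $\mathrm{NP}\ne\mathrm{NEXP}$, no format of counterexample to $\QQ_{>0}[\reach]$ can always be both of polynomial size and checkable in polynomial time, measured in the local description. Both kinds of flip are needed for this. With bit flips alone, a basis state attains $F=\sqrt{p_0}$; with phase flips alone, $\ket{+}^{\otimes q}$ does.
\end{remark}

\subsection{Writing down the exact value}

In~\cite{XFMD21}, an algebraic number is represented by its minimal polynomial and an isolating interval. Outputting the fidelity in this form takes time $2^{\Omega(d)}$, with no complexity assumption.

\begin{theorem}[Small fidelity]\label{thm:tiny}
For every sufficiently large $q$, there is a flip chain $\QMC_q$ on $q$ qubits, of width at most $w_0$ and constructible in time polynomial in $q$, such that
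\[
0<F(\QMC_q)\le2^{-2^{\Omega(d)}},\qquad d=2^q.
\]
Every nonzero integer polynomial vanishing at $F(\QMC_q)$ has a coefficient of $2^{\Omega(d)}$ bits.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sim}(2) to Example~\ref{ex:square}. The number of added qubits is a constant, so every large $q$ arises, with $N=2^m=\Omega(d)$. We get $0<F(\QMC_q)\le2^{O(m)}2^{-2^{N-1}}$.

Given an integer polynomial with this root, divide it by a power of the variable so that its constant term is nonzero. If all coefficients have modulus at most $H$, then $1\le H\sum_{i\ge1}F(\QMC_q)^i$. Hence $H\ge1/F(\QMC_q)-1$. \qed
\end{proof}

\section{Conclusion}\label{S7}

We showed that a set of Pauli errors can encode a bounded quadratic system with only a constant-factor loss in dimension. As a result, the reduction to the existential theory of the reals in~\cite{XFMD21} can be reversed even for bit and phase flips, and its exponent is optimal under ETH. With bounded classical memory and the local description, exact model checking is $\sER$-complete. In the same setting, the easy estimate $\sqrt{p_0}$ already attains the best error exponent possible in polynomial time.

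Several questions remain:
\begin{itemize}
\item What is the least width at which NEXP-hardness holds?
\item What is the complexity for one fixed chain whose weights do not depend on the position, when only $q$ is given?
\item Is error $\eta\,2^{-q/2}$ attainable in polynomial time for every constant $\eta>0$?
\end{itemize}

\end{document}
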